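# Linear and Exponential Antenna Gains in Covert Communication over MIMO AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelaziz and Koksal reported that covert throughput obeys the square-root law in the blocklength $n$ while growing exponentially in the number $N$ of transmit antennas. We determine how far this conclusion can be taken. The main channel has unit rank, the warden observes a uniformly random subspace of fixed dimension $M$, and covertness may fail with a fixed outage probability.

We first show that a transmitter with $B$ bits of information about the warden's channel can send $\Theta(\min\{n,N2^{B/M}\sqrt n\})$ nats and no more. Without such information the antenna gain is therefore linear.

We then show that, with enough of this information, the exponential law is true for hybrid arrays with $q$-level phase shifters and a fixed number $R\le M$ of radio chains. With $\Gamma=q^{NR/(M-R+1)}$, the optimal throughput is $\Theta(\Gamma\sqrt n)$ whenever $N\Gamma\le\sqrt n$. For $M=R=1$ we find the asymptotically exact constant. When $N$ is proportional to $\log n$ and the main channel coefficients have a limiting distribution, we find the exact covert capacity of these arrays. All converses allow an unlimited shared secret, and all constructions use none.

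## I. Introduction

A transmitter that must keep a low probability of detection (LPD) on an AWGN channel can deliver only order $\sqrt n$ nats in $n$ channel uses [2]. Multiple antennas can enlarge the constant in this square-root law, because they can direct energy toward the receiver and away from the adversary.

Suppose that Alice has $N$ antennas and a known unit rank channel to Bob, and that the warden, Willie, lies in a uniformly random direction. Let $K_n$ be the number of nats she can send reliably and covertly. For this scenario, Abdelaziz and Koksal [1, Thm. 8] give the growth rate $\sqrt{n/N}\,(1+c/\sqrt n)^{(N-2)/2}$. They conclude that the square-root law persists with a constant exponential in $N$. Their exponential factor comes from a bound on the probability that Willie's direction is nearly orthogonal to Bob's. We fix the probability with which covertness must hold and ask how large the code can then be.

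In the setting of [1], where Alice does not know Willie's direction, we find $K_n=\Theta(\min\{n,N\sqrt n\})$. There is no range of exponential growth. At the other extreme, an ideal array that knows Willie's channel can null him, and the square-root law disappears [1, Sec. III], [6]. The behavior described in [1] does occur when Alice knows Willie's channel but steers with phase shifters of finite resolution. Table I summarizes the results.

**Table I. Summary of results.** Bob's channel has unit rank and Willie's has rank $M$. The hybrid array has $R\le M$ chains and $q$ phases. We write $d=M-R+1$ and $\Gamma=q^{NR/d}$. Every row holds with or without a shared secret.

| Result | Array | Bits about Willie | Regime | Throughput |
|---|---|---|---|---|
| Theorem 1 | Digital | Any finite $B$ | $N,n$ large | $\Theta(\min\{n,N2^{B/M}\sqrt n\})$ |
| Theorem 2 | Hybrid | $B\ge M\log_2\Gamma$ | $N$ large, $N\Gamma\le\sqrt n$ | $\Theta(\Gamma\sqrt n)$ |
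| Theorem 3 | Hybrid, $M=R=1$ | $B\ge(N-1)\log_2q$ | $n\to\infty$, vanishing error, then $N\to\infty$ | Exact constant |
| Theorem 4 | Hybrid | $B\ge\frac M2\log_2n$ | $N\sim\alpha\log n$, Bob's coefficients have a limit law | Exact capacity |

The contributions are the following.

- We prove a converse for arbitrary codes, tight up to constants, which shows that a gain exponential in $N$ requires $\Omega(N)$ bits about Willie's channel.
- We find the exponent of the gain for hybrid arrays. Each bit of phase resolution in the array multiplies the throughput by $2^{1/(M-R+1)}$ in the regime of Theorem 2.
- We express the covert capacity of hybrid arrays of logarithmic size as a single-letter trade-off between alignment with Bob and the entropy left for avoiding Willie.

**Related Work.** The square-root law was proved in [2], and its constant was found in [4], [5]. No secret is needed when Bob has a sufficient advantage [3], [4], and we use the resolvability approach of [4] for this purpose. Bendary, Abdelaziz and Koksal [6] obtain positive covert rates from a known null space, or from a growing array when Willie's channel is unknown. Exact first-order results under variational distance are in [7], and second-order results are in [8], [9]. The works [6]–[9] allow arbitrary complex beams. Ci, Qi and You [10] give design algorithms for covert hybrid beamforming with finite-resolution converters, and Madani et al. [11] give a practical nulling algorithm for coarse phase shifters. The dependence of residual interference on feedback bits is a classical theme [12]. We know of no earlier matching bounds for covert communication under either restriction studied here.

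Nulling with one chain and binary phases is a form of random number partitioning. Exponentially small optima are known for numbers [13], [14] and for vectors [15], [16]. The null depth behind the case $R=1$ of Theorem 2 is the complex $q$-ary analogue of those results. The Poisson limit behind Theorem 3 adapts the one in [14], and a trade-off between bias and entropy appears in constrained partitioning [17].

The new estimate is Lemma 2. It treats a biased family of subspaces that may intersect one another, and it supplies both the exponent $R/(M-R+1)$ and the capacity-achieving beams. Its second moment is organized as an energy integral, as in Kaufman's proof of the projection theorem [18].

## II. System Model and Problem Statement

Logarithms are natural unless a base is shown. We write $(\cdot)^\dagger$ for conjugate transpose, $\mathcal D$ for relative entropy and $\mathcal V$ for total variation distance.

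### A. Communication Model

After normalizing the noise and discarding outputs that contain only noise, Bob and Willie observe
$$
y_t=\sqrt{g_b}\,u^\dagger x_t+e_{b,t}\in\mathbb C,\qquad z_t=\sqrt{g_w}\,W^\dagger x_t+e_{w,t}\in\mathbb C^M .
$$
The noise entries are independent $\mathcal{CN}(0,1)$. The unit vector $u\in\mathbb C^N$ is deterministic and known to all. The $N\times M$ matrix $W$ is uniformly distributed among matrices with orthonormal columns. It is drawn once and is known to Willie. Put $\Pi=WW^\dagger$. For $M=1$ this is the channel of [1, Sec. VII], where our $N$ is called $N_a$.

Every transmitted sequence satisfies $\sum_t\|x_t\|^2\le nP$. A *digital array* has no other restriction. Let $\mathcal A$ be the set of $q$-th roots of unity, $q\ge2$. A *hybrid array* must use symbols from
$$
\mathcal X=\{Fs:\ F\in\mathcal A^{N\times R},\ s\in\mathbb C^R\}.
$$
Here $s$ contains the outputs of the $R$ radio chains and $F$ contains the phase settings. Both may change at every channel use. We assume $1\le R\le M$ and set
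$$
d=M-R+1,\qquad \Gamma=q^{NR/d}.
$$

### B. Problem Statement

The message is uniform on a set $\mathcal M$. The encoder may use local randomness and a secret shared with Bob, both independent of the message and of $W$. Willie knows the code but not the secret. Given $W$, let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $z^n$ when Alice is silent and when she uses the code. Following [1], the code is *covert at* $\Pi$ if
$$
\mathcal D(\mathbb P_0\|\mathbb P_1)\le2\delta^2 .\tag{1}
$$
By Pinsker's inequality, (1) implies $\mathcal V(\mathbb P_0,\mathbb P_1)\le\delta$.

A *$B$-bit scheme* is a list of at most $2^B$ codes with a common message set, each with average error probability at most $\epsilon$. We require that, with probability at least $1-p$ over $\Pi$, some code in the list is covert at $\Pi$. The index of that code is Alice's information about Willie, and it is public. Here $B$ is a nonnegative integer, or $B=\infty$ for a countable list.

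Let $K_n$ be the largest $\log|\mathcal M|$ over all such schemes. Let $\hat K_n\le K_n$ be the same quantity with no shared secret.

Throughout, $M,R,q,P,g_b,g_w$ are fixed, as are $p\in(0,1)$ and $\epsilon,\delta>0$ with $\epsilon+\delta<1$. The positive constants $c,C$ may change from line to line. They may depend on the fixed parameters, but never on $n,N,B$ or $u$.

Two propositions reduce coding to geometry. Both are proved by standard methods.

**Proposition 1.** *For every $\eta\in(0,1/4]$ there is $n_0$ such that the following holds for all $n\ge n_0$, all $N$ and all $v\ge8\delta/\sqrt n$. Let $x$ be a unit vector with*
$$
g_bP\,|u^\dagger x|^2\ge v.\tag{2}
$$
*Then there is a code with no secret whose symbols are multiples of $x$, whose error probability is at most $\epsilon$, and for which $\log|\mathcal M|\ge(1-\eta)n\log(1+v)$. It is covert at every $\Pi$ satisfying*
$$
v\,\frac{\|\Pi x\|^2}{|u^\dagger x|^2}\le\frac{g_b}{g_w}\,\frac{2\delta}{\sqrt n}.\tag{3}
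$$
*The message set and the decoder do not depend on $x$.*

For an input sequence, define the received energies
$$
E_b=g_b\sum_t|u^\dagger x_t|^2,\qquad E_w=g_w\sum_t\|\Pi x_t\|^2 .
$$

**Proposition 2.** *Consider any code with error probability at most $\epsilon$. Let $K=\log|\mathcal M|$, $v>0$ and $I=n\log(1+v)$.*

*(a) If $\zeta\in(0,1)$ and $K>I+2\sqrt{I/\zeta}+\log(2/\zeta)$, then $\Pr(E_b\le nv)\le\epsilon+\zeta$.*

*(b) If the code is covert at $\Pi$ and $K>I+C(1+\sqrt I)$, then $\Pr(E_b>nv,\ E_w\le C\sqrt n)\ge c$.*

*Proof of Propositions 1 and 2.* See Appendix A. ∎

Taking $v=g_bP$ in (b) shows that every covert code has $K\le Cn$. Taking $nv=K/2$ shows that a covert code with $K\ge C$ satisfies
$$
\Pr\left(E_b>K/2,\ E_w\le C\sqrt n\right)\ge c.\tag{4}
$$

## III. Motivating Examples

The counting in this section is heuristic. Let $M=R=1$ and $q=2$, so that a beam is a choice of $N$ signs. A typical beam delivers a fraction of order $1/N$ of its energy to each receiver. It delivers less than $\tau/N$ to Willie with probability about $\tau$. The best of the $2^{N-1}$ beams should therefore favor Bob by a factor of order $2^N$.

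With $R$ chains, Alice can also tune $s$ to cancel $R-1$ of Willie's $M$ complex outputs. The remaining $d$ outputs are that small with probability about $\tau^d$. Setting $q^{NR}\tau^d=1$ suggests the gain $\Gamma$. For $M=2$, a second chain should thus raise the gain from $q^{N/2}$ to $q^{2N}$. A third chain allows an exact null, which is why we assume $R\le M$.

The difficulty is dependence. The $q^{NR}$ events are determined by only $MN$ channel coefficients, and matrices that share a column have intersecting column spaces.

## IV. $K_n$ with a Digital Array

### A. Basic Foundation

Let $G$ be an $M\times N$ matrix with independent $\mathcal{CN}(0,1)$ entries. We realize $\Pi$ as $G^\dagger(GG^\dagger)^{-1}G$. Let $\Omega$ be the event that all eigenvalues of $GG^\dagger$ lie in $[N/2,2N]$. Then $\Pr(\Omega)\to1$ as $N\to\infty$, and on $\Omega$,
$$
\frac{\|Gx\|^2}{2N}\le\|\Pi x\|^2\le\frac{2\|Gx\|^2}{N}\qquad\text{for all }x.\tag{5}
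$$

**Lemma 1.** *Let $1\le r\le M$. A fixed subspace of dimension at most $r$ contains a unit vector $x$ with $\|Gx\|^2\le\tau$ with probability at most $C\tau^{M-r+1}$.*

*Proof.* Enlarge the subspace to dimension $r$. In an orthonormal basis, $G$ restricts to an $M\times r$ standard Gaussian matrix. Some coordinate of $x$ has squared modulus at least $1/r$, so some column lies within squared distance $r\tau$ of the span of the others. For each column, this squared distance is a sum of $M-r+1$ independent unit exponentials. The probability is thus at most $r(r\tau)^{M-r+1}$. ∎

### B. The Value of Information About Willie

**Theorem 1.** *There are $N_0,n_0$ such that, for a digital array, all $N\ge N_0$, all $n\ge n_0$, every $u$ and every finite $B$,*
$$
c\min\{n,\,N2^{B/M}\sqrt n\}\le\hat K_n\le K_n\le C\min\{n,\,N2^{B/M}\sqrt n\}.
$$

*Proof.* See Appendix B. ∎

The case $B=0$, $M=1$ settles the order of growth in the massive MIMO model of [1] at any fixed outage probability. The gain is linear in $N$, and a positive rate requires order $\sqrt n$ antennas.

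A secret does not change this order. The slower growth without a secret in [1, Thm. 9] is derived under an additional bound on Willie's mutual information, which (1) does not require.

## V. Square-Root Law for Hybrid Arrays

### A. Finding a Deep Null

Call $s\in\mathbb C^R$ *separating* if $f\mapsto f^Ts$ is injective on $\mathcal A^R$. The other vectors form a finite union of hyperplanes, one of which is $\{s_1=0\}$. Let $\mathcal S$ be a closed ball of positive radius in the affine space $\{s:s_1=1\}$, consisting of separating vectors. For $R=1$ this means $\mathcal S=\{1\}$.

**Lemma 2.** *Fix $\mathcal S$ and $a>0$. There are $A$ and $N_0$ such that the following holds for $N\ge N_0$.*

*Let $F\in\mathcal A^{N\times R}$ have independent rows, each taking every value in $\mathcal A^R$ with probability at least $a$. Let $s$ be independent of $F$ and uniform on $\mathcal S$. Let $\mathcal E$ be a set of pairs $(F,s)$ with probability at least $a$, such that every matrix occurring in $\mathcal E$ has probability at most $1/J$. Suppose $B$ is finite and*
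$$
A\max\{J^{-1/d},\,2^{-B/M}\}\le\tau\le1 .
$$
*Then there is a deterministic list of at most $2^B$ beams $x=Fs/\|Fs\|$ with $(F,s)\in\mathcal E$ such that, with probability at least $1-p$, one of them satisfies $\|\Pi x\|^2\le2\tau/N$.*

*Proof.* See Appendix C. ∎

Restricting $s$ to $\mathcal S$ controls the dependence noted in Section III. The entries of $Fs$ then identify the rows of $F$, so only boundedly many matrices can produce nearly the same beam.

### B. The Exponential Law

**Theorem 2.** *There are $N_0,n_0$ such that, for a hybrid array, all $N\ge N_0$, all $n\ge n_0$, every $u$ and every $B\le\infty$,*
$$
K_n\le C\,q^{NR/(M-R+1)}\sqrt n .
$$
*If in addition $N\Gamma\le\sqrt n$ and $B\ge M\log_2\Gamma$, then*
$$
\hat K_n\ge c\,q^{NR/(M-R+1)}\sqrt n .
$$

*Proof.* See Appendix D. ∎

The two bounds agree with no polynomial loss in $N$. The amount of channel information is also nearly minimal: by Theorem 1, this throughput requires $B\ge M\log_2\Gamma-M\log_2N-C$, even with a digital array.

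### C. Both Channels of Unit Rank

As in [1], for fixed $N$ define
$$
L=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{K_n}{\sqrt{2n\delta^2}} .
$$

**Theorem 3.** *Consider a hybrid array with $M=R=1$ and $B\ge(N-1)\log_2q$. For every sequence of unit vectors $u\in\mathbb C^N$,*
$$
L=(1+o(1))\,\frac{\sqrt2\,g_b}{g_w}\cdot\frac{q^{N-1}}{\log(1/p)}\qquad\text{as }N\to\infty .
$$
*The same holds with $\hat K_n$ in place of $K_n$.*

*Proof.* See Appendix E. ∎

Each added antenna thus multiplies the square-root constant by a factor tending to $q$, whatever Bob's direction.

## VI. Covert Capacity of Hybrid Arrays

Let $N/\log n\to\alpha\in(0,\infty)$, and put $\alpha^*=d/(2R\log q)$. For $\alpha<\alpha^*$ and $B\ge\frac M2\log_2n$, Theorem 2 gives
$$
K_n=n^{1/2+\alpha/(2\alpha^*)+o(1)} .
$$
Above $\alpha^*$, Alice has more phase settings than she needs to avoid Willie. She can use the surplus to point toward Bob.

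Assume that the empirical distribution of the entries of $\sqrt N\,u$ converges weakly to the law of a complex random variable $U$ with $\mathbb E|U|^2=1$. For example, $U=1$ for a broadside line of sight, and $U\sim\mathcal{CN}(0,1)$ for typical Rayleigh directions. For $0<h\le R\log q$, define
$$
\rho(h)=1-\inf\left\{\mathbb E|U-f^Ts|^2:\ s\in\mathbb C^R,\ H(f\mid U)\ge h\right\}.\tag{6}
$$
The infimum is over deterministic $s$ and over conditional laws of $f\in\mathcal A^R$ given $U$. Set $\rho(h)=0$ for $h>R\log q$.

**Theorem 4.** *Under these assumptions on $N$ and $u$, a hybrid array with $B\ge\frac M2\log_2n$ satisfies*
$$
\lim_{n\to\infty}\frac{K_n}n=\lim_{n\to\infty}\frac{\hat K_n}n=\log\left(1+g_bP\,\rho\left(\frac{M-R+1}{2\alpha}\right)\right).
$$
*This limit is positive if and only if $\alpha>\alpha^*$.*

*Proof.* See Appendix F. ∎

Covertness thus costs $\frac d2\log n$ nats of entropy in the phase settings. The capacity does not depend on $g_w$, $p$, $\delta$ or $\epsilon$ within their stated ranges.

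**Example 1.** Take $U=1$, $q=2$ and $M=R=1$. For $h\le\log2$, (6) gives $\rho(h)=(1-2\beta)^2$, where $\beta\le1/2$ has binary entropy $h$. The capacity is zero for $N\sim\frac12\log_2n$. For $N\sim\log_2n$ it is approximately $\log(1+0.608\,g_bP)$. As $\alpha\to\infty$ it tends to the capacity $\log(1+g_bP)$ without an LPD constraint.

## VII. Discussion

**Impact of Channel Information.** The exponential gains require an accurately described, static Willie channel and a calibrated array. They suit a warden who is an untrusted member of the network. For a passive warden about whom Alice learns nothing, the linear law of Theorem 1 is the limit.

**Impact of the Metric.** The converses of Theorems 1, 2 and 4 use (1) only through $\mathcal V\le\delta$. Those three theorems therefore also hold under the variational distance constraint.

**Complexity.** The constructions in Theorems 2 and 4 search a list of at most $2n^{M/2}$ beams. This is polynomial in the blocklength, although exponential in $N$. Bob need not learn which beam was chosen.

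**What Is Not Covered.** We do not treat higher-rank main channels or growing $M$. The exact square-root constant is obtained only for $M=R=1$. At $\alpha=\alpha^*$ we show that the capacity is zero, but we do not find the order of $K_n$ throughout that window.

## VIII. Summary and Conclusions

We studied the antenna gain in covert communication with a unit rank main channel, a uniformly oriented warden and a fixed outage probability. Without information about the warden the gain is linear, and $B$ bits multiply it by order $2^{B/M}$ until the power constraint binds. A sufficiently informed hybrid array with $R\le M$ obeys the square-root law with a constant of order $q^{NR/(M-R+1)}$. With logarithmically many antennas and a limiting law for Bob's coefficients, its capacity is determined by (6). None of these results needs a shared secret.

## References

[1] A. Abdelaziz and C. E. Koksal, "Fundamental limits of covert communication over MIMO AWGN channel," arXiv:1705.02303, 2017.

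[2] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[3] P. H. Che, M. Bakshi and S. Jaggi, "Reliable deniable communication: Hiding messages in noise," *Proc. ISIT*, 2013.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[5] L. Wang, G. W. Wornell and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

[6] A. Bendary, A. Abdelaziz and C. E. Koksal, "Achieving positive covert capacity over MIMO AWGN channels," arXiv:1910.13652.

[7] S.-Y. Wang and M. R. Bloch, "Covert MIMO communications under variational distance constraint," arXiv:2102.11336.

[8] C. Liu, J. Wang, Q. Zhang, J. Xu and L. Zhou, "Second-order asymptotics for covert communication over quasi-static multiple-antenna fading channels," arXiv:2603.29645.

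[9] "Second-order asymptotics for covert communication over MIMO AWGN channels," arXiv:2612.43298.

[10] W. Ci, C. Qi and X. You, "Hybrid beamforming design for covert mmWave MIMO with finite-resolution DACs," arXiv:2411.17986.

[11] S. Madani, S. Jog, J. O. Lacruz, J. Widmer and H. Hassanieh, "Practical null steering in millimeter wave networks," *Proc. NSDI*, 2021.

[12] N. Jindal, "MIMO broadcast channels with finite-rate feedback," *IEEE Trans. Inf. Theory*, 2006.

[13] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko, "Probabilistic analysis of optimum partitioning," *J. Appl. Probab.*, 1986.

[14] C. Borgs, J. Chayes and B. Pittel, "Phase transition and finite-size scaling for the integer partitioning problem," *Random Struct. Algorithms*, 2001.

[15] K. P. Costello, "Balancing Gaussian vectors," *Israel J. Math.*, 2009.

[16] P. Turner, R. Meka and P. Rigollet, "Balancing Gaussian vectors in high dimension," *Proc. COLT*, 2020.

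[17] C. Borgs, J. T. Chayes, S. Mertens and B. Pittel, "Phase diagram for the constrained integer partitioning problem," arXiv:cond-mat/0302536.

[18] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, 1968.

[19] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[20] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[21] "The covert capacity of noncoherent Rayleigh-fading channels under forward and reverse relative entropy constraints," arXiv:2612.42295.

[22] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

## Appendix A: Proof of Propositions 1 and 2

**Achievability (Proposition 1).** We construct scalar codewords $\xi^n$ with $\sum_t|\xi_t|^2\le nv$ and send $x_t=\xi_tx/(\sqrt{g_b}\,u^\dagger x)$. The power constraint follows from (2), and Bob receives $\xi_t+e_{b,t}$.

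Put $\nu=2\delta/\sqrt n$. Under (3), Willie's channel is a degraded version of the scalar channel $\xi\mapsto\sqrt{\nu/v}\,\xi+\mathcal{CN}(0,1)$. By data processing it suffices to prove (1) for that channel.

We use two standard bounds for a codebook of $m$ independent random codewords, where $\imath$ is the information density of the relevant channel and $\gamma$ is any threshold.

- The expected error probability is at most $\Pr(\imath\le\gamma)+me^{-\gamma}$ (Shannon's bound; see [19]).
- The expected variational distance between the output law of the codebook and that of the ensemble is at most $\Pr(\imath>\gamma)+\frac12\sqrt{e^\gamma/m}$ (soft covering; see [20, Sec. VII]).

For i.i.d. Gaussian input at signal-to-noise ratio $a$, the density $\imath$ has mean $n\log(1+a)$ and variance $2na/(1+a)\le2n\log(1+a)$.

Let $I=n\log(1+v)$. Draw $m=\lceil e^{(1-\eta)I}\rceil$ codewords with i.i.d. $\mathcal{CN}(0,(1-\eta/3)v)$ symbols. Since $v\ge4\nu$, we have $\log m\ge\frac52n\nu$ for large $n$, and $n\nu\to\infty$.

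Bob's information density has mean at least $(1-\eta/3)I$, and we take $\gamma=(1-2\eta/3)I$. Willie's has mean at most $n\nu$, and we take $\gamma=2n\nu$. By Chebyshev's inequality both bounds tend to zero, uniformly in $v$. So does the expected fraction of codewords with energy above $nv$.

Fix a codebook for which all three quantities are $o(1)$, and replace the codewords of excessive energy by zero. Its error probability is still $o(1)$. Its output law $\mathbb P_C$ at Willie satisfies $\mathcal V(\mathbb P_C,\mathbb Q)=o(1)$, where $\mathbb Q=\mathcal{CN}(0,1+\nu')^{\otimes n}$ and $\nu'=(1-\eta/3)\nu$. Also,
$$
\mathcal D(\mathbb P_0\|\mathbb Q)=n\left[\log(1+\nu')-\frac{\nu'}{1+\nu'}\right]\le\frac{n\nu^2}2=2\delta^2 .
$$

Finally, add messages with the zero codeword until they form a fraction $\beta\in[\epsilon/3,\epsilon/2]$ of the message set. The error probability is at most $\epsilon$ for large $n$, and $\mathbb P_1=\beta\mathbb P_0+(1-\beta)\mathbb P_C$. Both $\mathbb P_1$ and $\beta\mathbb P_0+(1-\beta)\mathbb Q$ have density at least $\beta$ with respect to $\mathbb P_0$. The logarithm is $1/\beta$-Lipschitz on $[\beta,\infty)$. Together with convexity of $\mathcal D$, this gives, for large $n$,
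$$
\mathcal D(\mathbb P_0\|\mathbb P_1)\le(1-\beta)\,\mathcal D(\mathbb P_0\|\mathbb Q)+\frac2\beta\,\mathcal V(\mathbb P_C,\mathbb Q)\le2\delta^2 .\qquad∎
$$

**Converse (Proposition 2).** (a) Let $\imath$ be the log-likelihood ratio of Bob's channel law against $\mathcal{CN}(0,1+v)^{\otimes n}$. Given an input with $E_b\le nv$, its mean and variance satisfy
$$
I+\frac{E_b-nv}{1+v}\le I,\qquad\frac{nv^2+2E_b}{(1+v)^2}\le2I .
$$
Hence $\imath$ exceeds $\gamma=I+2\sqrt{I/\zeta}$ with conditional probability at most $\zeta/2$.

Under the reference law, the output and the secret are independent of the message. A change of measure therefore gives
$$
\Pr(\text{correct decoding},\ \imath\le\gamma)\le e^{\gamma-K}\le\zeta/2 .
$$
Adding the error probability proves (a).

(b) Put $\zeta=(1-\epsilon-\delta)/3$. Given the input, $T=\|z^n\|^2-nM$ has mean $E_w$ and variance $nM+2E_w$. Consider the test $T>a/2$. Its false alarm probability is at most $4nM/a^2$. For an input with $E_w>a$, its miss probability is at most $4nM/a^2+8/a$.

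With $a=C\sqrt n$ these two bounds sum to at most $\zeta$. Since $\mathcal V\le\delta$, we get $\Pr(E_w>a)\le\delta+\zeta$. By (a), the event in (b) has probability at least $1-\epsilon-\delta-2\zeta=\zeta$. ∎

## Appendix B: Proof of Theorem 1

**Achievability.** Let $Y$ be an $N\times M$ matrix with orthonormal columns orthogonal to $u$. Then $Gu$ and $GY$ are independent standard Gaussian arrays whose sizes do not depend on $N$. Put $a^*=-(GY)^{-1}Gu$. For a suitable constant $C_1$, both $\|GY\|\le C_1$ and $\|a^*\|\le C_1$ hold with probability at least $1-p/2$.

The ball of radius $C_1$ in $\mathbb C^M$ has a net of at most $2^B$ of its points with covering radius $3C_12^{-B/(2M)}$. For each net point $a$, use the beam $x=(u+Ya)/\|u+Ya\|$. Every such beam has $|u^\dagger x|^2\ge1/(1+C_1^2)$.

With probability at least $1-p$, the event above and $\Omega$ both hold. The net point nearest to $a^*$ then satisfies
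$$
\frac{\|\Pi x\|^2}{|u^\dagger x|^2}=\|\Pi(u+Ya)\|^2\le\frac{2\|GY(a-a^*)\|^2}N\le\frac{C\,2^{-B/M}}N .
$$
Thus (2) and (3) hold for $v=c\min\{1,N2^{B/M}/\sqrt n\}$. For large $N$ and $n$ we have $v\ge8\delta/\sqrt n$, and Proposition 1 gives the lower bound. ∎

**Converse.** We already know that $K_n\le Cn$. Fix one code of a scheme carrying $K\ge C$ nats. For an input sequence, let $e$ be a unit top eigenvector of $\sum_tx_tx_t^\dagger$, with eigenvalue $\lambda$. Then
$$
E_b\le g_b\lambda,\qquad E_w\ge g_w\lambda\|\Pi e\|^2 .
$$
On $\Omega$, the event in (4) therefore implies $\|Ge\|^2\le CN\sqrt n/K$.

For this fixed code, $e$ is independent of $G$. Lemma 1 with $r=1$, (4) and Fubini's theorem give
$$
\Pr(\Omega\text{ holds and the code is covert at }\Pi)\le C\left(N\sqrt n/K\right)^M .
$$
Summing over the list gives $1-p-\Pr(\Omega^c)\le C2^B(N\sqrt n/K)^M$. For large $N$ this yields $K\le CN2^{B/M}\sqrt n$. ∎

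## Appendix C: Proof of Lemma 2

Constants in this appendix may also depend on $a$ and $\mathcal S$. We use Hoeffding's inequality in the following form. If the $\xi_i$ are independent, centered and bounded by a constant, and $\sum_i|b_i|^2\le1$, then $\Pr(|\sum_ib_i\xi_i|>t)\le4e^{-ct^2}$.

**Step 1: Removing the common direction.** Let $V$ be the column space of $\mathbb EF$, so that $\dim V\le R$. Put $\Delta=F-\mathbb EF$, and let $\tilde F=P_{V^\perp}F=P_{V^\perp}\Delta$, where $P_V$ denotes orthogonal projection onto $V$.

Each row law is a mixture that gives weight at least $a$ to the uniform law, whose covariance is the identity $\mathbf I$. Hence $\mathbb E\Delta^\dagger\Delta\succeq aN\mathbf I$. By Hoeffding's inequality, except with probability $Ce^{-cN}$, we have $\Delta^\dagger\Delta\succeq\frac34aN\mathbf I$ and $\|P_V\Delta\|^2\le\frac14aN$. In that case
$$
\sqrt{aN/2}\,\|t\|\le\|\tilde Ft\|\le\|Ft\|\le\sqrt{NR}\,\|t\|\qquad\text{for all }t\in\mathbb C^R.\tag{7}
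$$
Delete from $\mathcal E$ the pairs for which (7) fails. For large $N$ we still have $\Pr(\mathcal E)\ge a/2$.

For a pair in $\mathcal E$, write its beam as $x=\bar x+\tilde x$ with $\bar x\in V$ and $\tilde x=\tilde Fs/\|Fs\|\in V^\perp$. Then $\|\bar x\|\le1$ and $c\le\|\tilde x\|\le1$.

**Step 2: Angles between beams.** Fix $(F,s)\in\mathcal E$ and draw an independent pair $(F',s')$. Put
$$
\omega=\frac{|\tilde x^\dagger\tilde x'|}{\|\tilde x\|\,\|\tilde x'\|},\qquad\sigma=\sqrt{1-\omega^2}.
$$
We claim that, for $\eta>0$ and $0<r\le1/N$,
$$
\Pr\big((F',s')\in\mathcal E,\ \omega>\eta\big)\le4e^{-c\eta^2N},\tag{8}
$$
$$
\Pr\big((F',s')\in\mathcal E,\ \sigma\le r\big)\le Cr^{2(R-1)}/J.\tag{9}
$$

Since $\tilde x\perp V$, the event in (8) and the bound (7) imply $|\tilde x^\dagger\Delta's'|\ge c\eta\sqrt N\|\tilde x\|$. Hoeffding's inequality, applied for each fixed $s'$, proves (8).

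For (9), we first count the possible matrices $F'$. By compactness there is $\gamma>0$ such that $|(f-f')^Tt|\ge\gamma$ for all $t\in\mathcal S$ and all distinct $f,f'\in\mathcal A^R$.

If $\sigma\le1/N$, then $F's'$ lies within Euclidean distance $C/\sqrt N$ of some vector $\xi$ in the space $V'=V+\mathbb C\tilde x$. In particular $\|\xi\|_\infty\le C$. Since $\dim V'\le R+1$, the $\ell^\infty$ ball of radius $C$ in $V'$ has a $\gamma/8$-net in $\ell^\infty$ whose size is bounded independently of $N$. Also fix a finite $\gamma/8$-net of $\mathcal S$ in $\ell^1$. The net points $\hat\xi$ and $\hat s$ nearest to $\xi$ and $s'$ satisfy, for large $N$,
$$
\|F'\hat s-\hat\xi\|_\infty\le\gamma/4+C/\sqrt N<\gamma/2 .
$$
By the choice of $\gamma$, the pair $(\hat s,\hat\xi)$ determines every row of $F'$. So at most $C$ matrices $F'$ are possible, and each has probability at most $1/J$.

Now fix such a matrix $F'$, and suppose that $s'$ and $s''$ both give $\sigma\le r$. The vectors $\tilde F's'$ and $\tilde F's''$ have norms of order $\sqrt N$ and lie within $Cr\sqrt N$ of the same complex line. Hence $\|\tilde F'(s'-\lambda s'')\|\le Cr\sqrt N$ for some $\lambda\in\mathbb C$. By (7), $\|s'-\lambda s''\|\le Cr$.

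Comparing first coordinates gives $|1-\lambda|\le Cr$, so $\|s'-s''\|\le Cr$. As $\mathcal S$ has real dimension $2(R-1)$, the admissible $s'$ have probability at most $Cr^{2(R-1)}$. This proves (9).

**Step 3: Second moment.** With probability at least $1-p/4$, the restriction of $G$ to $V$ has operator norm at most a constant. Condition on any such restriction. The restriction to $V^\perp$ remains standard Gaussian. Define the following function of $G$:
$$
Z=\Pr\nolimits_{F,s}\big((F,s)\in\mathcal E,\ \|Gx\|^2\le\tau\big).
$$

For a fixed pair in $\mathcal E$, the vector $Gx$ has law $\mathcal{CN}(G\bar x,\|\tilde x\|^2\mathbf I)$. Its density on the unit ball lies between two positive constants. Thus $\varphi(x)=\Pr(\|Gx\|^2\le\tau)$ lies in $[c\tau^M,C\tau^M]$, and $\mathbb EZ\ge c\tau^M$.

Let $\varphi(x,x')$ be the probability that both $\|Gx\|^2\le\tau$ and $\|Gx'\|^2\le\tau$. Given $Gx$, the vector $Gx'$ is Gaussian with covariance $\sigma^2\|\tilde x'\|^2\mathbf I$. Therefore
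$$
\varphi(x,x')\le\varphi(x)\min\{1,C(\tau/\sigma^2)^M\}\le\frac{C\tau^{2M}}{\max\{\sigma^2,\tau\}^M}.\tag{10}
$$

For small $\omega$ we need a sharper bound. The standard Gaussian vectors $\xi=G\tilde x/\|\tilde x\|$ and $\xi'=G\tilde x'/\|\tilde x'\|$ are bounded by a constant on the joint event. The ratio of their joint density to the product of their marginal densities is at most
$$
(1-\omega^2)^{-M}\exp\left(\frac{2\omega\|\xi\|\|\xi'\|}{1-\omega^2}\right).
$$
For $\omega\le\eta\le1/2$ this gives $\varphi(x,x')\le(1+C\eta)\varphi(x)\varphi(x')$.

Now $\mathbb EZ^2$ is the integral of $\varphi(x,x')$ over two independent pairs in $\mathcal E$. We split it into three parts.

- Pairs with $\omega\le\eta$ contribute at most $(1+C\eta)(\mathbb EZ)^2$.
- Pairs with $\omega>\eta$ and $\sigma>1/N$ contribute at most $C\tau^{2M}N^{2M}e^{-c\eta^2N}$, by (8) and (10).
- Pairs with $\sigma\le1/N$ are divided into the range $\sigma^2\le\tau$ and the shells $2^{j-1}\tau<\sigma^2\le2^j\tau$, $j\ge1$. By (9) and (10), and since $d\ge1$, they contribute at most
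$$
\frac{C\tau^{2M}}J\sum_{j\ge0}(2^j\tau)^{R-1-M}\le\frac{C\tau^{2M}}{J\tau^d}\le C\tau^{2M}A^{-d}.
$$

Consequently,
$$
\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le C\left(\eta+N^{2M}e^{-c\eta^2N}+A^{-d}\right).
$$
Choose $\eta$ small, and then $A$ and $N_0$ large, so that the right side is at most $p/16$. By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with conditional probability at least $1-p/4$. Removing the conditioning, $Z\ge c\tau^M$ with probability at least $1-p/2$.

**Step 4: The list.** Draw $2^B$ pairs independently from the law conditioned on $\mathcal E$. When $Z\ge c\tau^M$, the probability that none has $\|Gx\|^2\le\tau$ is at most
$$
e^{-c2^B\tau^M}\le e^{-cA^M}\le p/4
$$
for large $A$. Also $\Pr(\Omega^c)\le p/4$ for large $N$. By (5), the failure probability averaged over lists is at most $p$, so some deterministic list has the required property. ∎

## Appendix D: Proof of Theorem 2

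**Achievability.** Fix any $\mathcal S$ as in Section V-A. Let $F$ be uniform, so that $J=q^{NR}$. For fixed $s$, the sum $u^\dagger Fs$ has second absolute moment $\|s\|^2$ and fourth absolute moment at most $3\|s\|^4$. By the Paley–Zygmund inequality, the set
$$
\mathcal E=\{(F,s):|u^\dagger Fs|^2\ge\|s\|^2/2\}
$$
has probability at least $1/12$. Its beams satisfy $|u^\dagger x|^2\ge1/(2NR)$.

Apply Lemma 2 with $a=\min\{q^{-R},1/12\}$, $\tau=A/\Gamma$ and $\lceil M\log_2\Gamma\rceil$ bits. With probability at least $1-p$, some listed beam has
$$
\|\Pi x\|^2/|u^\dagger x|^2\le4AR/\Gamma .
$$
Take $v=c\Gamma/\sqrt n$ with $c$ small. Then (3) holds for that beam. Since $N\Gamma\le\sqrt n$, (2) holds for all listed beams. Finally, $v\ge8\delta/\sqrt n$ for large $N$. Proposition 1 gives $\hat K_n\ge c\Gamma\sqrt n$. ∎

**Converse.** Let $\Lambda$ be the least number such that $|u^\dagger x|^2\le\Lambda\|\Pi x\|^2$ for all $x\in\mathcal X$. Every input sequence satisfies
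$$
E_b\le(g_b/g_w)\,\Lambda E_w.\tag{11}
$$
By (4), a code that is covert at $\Pi$ has $K\le C(1+\Lambda\sqrt n)$. It remains to bound $\Lambda$.

Let $a_F$ be the squared norm of the projection of $u$ onto the column space of $F$. If $\Omega$ holds and $\Lambda>t$, then for some $F$ that column space contains a unit vector with $\|Gx\|^2\le2Na_F/t$. By Lemma 1,
$$
\Pr(\Lambda>t)\le\Pr(\Omega^c)+Ct^{-d}\sum_F(Na_F)^d .
$$

For uniform $F$, Hoeffding's inequality gives $F^\dagger F\succeq(N/2)\mathbf I$ except with probability $Ce^{-cN}$. When this holds, $Na_F\le2\|F^\dagger u\|^2$. The $d$-th moment of $\|F^\dagger u\|^2$ is bounded, again by Hoeffding's inequality. On the exceptional set we use $a_F\le1$. Hence $\sum_F(Na_F)^d\le Cq^{NR}$, and
$$
\Pr(\Lambda>t)\le\Pr(\Omega^c)+C(\Gamma/t)^d .
$$
For large $N$, and $t$ a large constant multiple of $\Gamma$, this is less than $1-p$. Every scheme therefore contains a code that is covert at some $\Pi$ with $\Lambda\le C\Gamma$. Thus $K_n\le C\Gamma\sqrt n$. ∎

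## Appendix E: Proof of Theorem 3

Put $J=q^{N-1}$, the number of complex lines spanned by vectors of $\mathcal A^N$. With $\Lambda$ as in Appendix D, we first show that
$$
\Pr(\Lambda\le tJ)\to e^{-1/t}\qquad\text{for every }t>0.\tag{12}
$$

**The limit law.** Choose one representative $f\in\mathcal A^N$ of each line. Put $b_f=|u^\dagger f|^2$ and $\xi_f=Gf/\sqrt N$. The numbers $b_f$ are at most $N$ and have average $1$. Moreover,
$$
\Lambda=\frac{\|G\|^2}N\,\max_f\frac{b_f}{|\xi_f|^2},
$$
and $\|G\|^2/N\to1$ in probability. It therefore suffices to show that the number of lines with $|\xi_f|^2<b_f/(tJ)$ converges in law to a Poisson variable of mean $1/t$.

We show that its $k$-th factorial moment tends to $t^{-k}$. Constants may now depend on $k$ and $t$. This moment is a sum of joint probabilities over ordered tuples of distinct lines $(f_1,\dots,f_k)$. Let $\Sigma=(f_i^\dagger f_j/N)_{i,j}$. There are three kinds of tuples.

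*Nearly orthogonal tuples.* By Hoeffding's inequality, all but a fraction $Ce^{-c\sqrt N}$ of the $J^k$ tuples satisfy $\|\Sigma-\mathbf I\|\le N^{-1/4}$. For these, the joint density of the $\xi_{f_j}$ is $(1+o(1))\pi^{-k}$ uniformly on the discs in question, whose radii tend to zero. The joint probability is thus $(1+o(1))\prod_j\big(b_{f_j}/(tJ)\big)$. The average of $\prod_jb_{f_j}$ over all tuples is $1$, and the omitted tuples account for at most $CN^ke^{-c\sqrt N}$ of it. The contribution is $t^{-k}+o(1)$.

*Other linearly independent tuples.* Here $\det(N\Sigma)$ is a nonzero algebraic integer in the $q$-th cyclotomic field. Its Galois conjugates are Gram determinants of vectors in $\mathcal A^N$, so each is at most $N^k$. Their product is a nonzero integer. Hence $\det\Sigma\ge N^{-kq}$, and the joint probability is at most $CN^CJ^{-k}$. The contribution is at most $CN^Ce^{-c\sqrt N}=o(1)$.

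*Tuples of rank $r<k$.* After reordering, let $f_1,\dots,f_r$ be linearly independent. Another member equals $\sum_{j\le r}c_jf_j$, and at least two coefficients are nonzero because the lines are distinct.

Suppose every element of $\mathcal A^r$ occurred as a row of $[f_1\cdots f_r]$. Then $|\sum_jc_ja_j|^2=1$ for all $a\in\mathcal A^r$. Averaging against $\bar a_ia_j$, for $i\ne j$, gives $c_i\bar c_j=0$ when $q\ge3$. When $q=2$ the coefficients are real, and the same average gives $2c_ic_j=0$. Both conclusions are impossible, so some row pattern is missing.

Only a fraction $Ce^{-cN}$ of the $r$-tuples miss a pattern. The span of each contains at most $q^r$ vectors of $\mathcal A^N$, since suitable $r$ coordinates determine a vector in it. We bound the joint probability by that of the $r$ independent members, which is at most $CN^CJ^{-r}$ by the determinant bound above. The contribution is at most $CN^Ce^{-cN}=o(1)$. This proves (12).

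Let $t^*=1/\log(1/p)$. By (12), for large $N$, $\Pr(\Lambda>tJ)$ is greater than $1-p$ if $t<t^*$ and less than $1-p$ if $t>t^*$.

**Achievability.** Fix $t<t^*$ and a large $N$. List all beams $f/\sqrt N$ with $b_f>0$, and set
$$
v=\frac{g_b}{g_w}\,tJ\,\frac{2\delta}{\sqrt n}.
$$
Then $v\ge8\delta/\sqrt n$, and (2) holds for all these finitely many beams once $n$ is large. Whenever $\Lambda>tJ$, one of them satisfies (3). Proposition 1, with $\eta\downarrow0$, gives
$$
\liminf_n\hat K_n/\sqrt n\ge2\delta\,(g_b/g_w)\,tJ .
$$

**Converse.** Fix $t>t^*$, a large $N$ and $a>2\delta$. Every scheme contains a code that is covert at some $\Pi$ with $\Lambda\le tJ$. Put $\ell=a(g_b/g_w)tJ$, and suppose that $\limsup_nK_n/\sqrt n>\ell$.

Along a subsequence, apply Proposition 2(a) with $nv=\ell\sqrt n$ and $\zeta=\epsilon$. Together with (11), it gives $\Pr(E_w>a\sqrt n)\ge1-2\epsilon$.

We now use the Donsker–Varadhan inequality $\mathcal D(\mathbb P_0\|\mathbb P_1)\ge\mathbb E_0\psi-\log\mathbb E_1e^\psi$, which is also the tool used for this metric in [21]. Take $\psi=-\theta(\|z^n\|^2-n)$ with $\theta=a/\sqrt n$. Then $\mathbb E_0\psi=0$, and
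$$
\mathbb E[e^\psi\mid x^n]=\frac{e^{n\theta}}{(1+\theta)^n}\,e^{-\theta E_w/(1+\theta)}\le e^{a^2/2}\,e^{-\theta E_w/(1+\theta)} .
$$
Letting $n\to\infty$ gives
$$
2\delta^2\ge-a^2/2-\log\left(2\epsilon+e^{-a^2}\right).
$$
This is false for small $\epsilon$, because $a^2/2>2\delta^2$. Hence $\limsup_nK_n/\sqrt n\le\ell$ for small $\epsilon$.

Letting $a\downarrow2\delta$ gives $L\le\sqrt2(g_b/g_w)tJ$. Letting $t\to t^*$ in the two bounds completes the proof. ∎

## Appendix F: Proof of Theorem 4

**Properties of $\rho$.** Optimizing the scale of $s$ in (6) shows that $\rho(h)$ is the supremum of the squared correlation
$$
\frac{|\mathbb E[\bar Uf^Ts]|^2}{\mathbb E|f^Ts|^2}
$$
subject to $H(f\mid U)\ge h$, with $0/0=0$. The function $\rho$ is nonincreasing. It vanishes at $h=R\log q$, where $f$ must be uniform and independent of $U$.

It is positive for $h<R\log q$. To see this, choose $\phi$ such that $\operatorname{Re}(e^{i\phi}U)$ is not almost surely zero. With a small probability let $f_1$ maximize $\operatorname{Re}(e^{i\phi}U\bar f_1)$, and otherwise let $f$ be uniform. The entropy constraint holds, and $s=(1,0,\dots,0)$ gives a nonzero correlation.

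Next we show that $\rho$ is continuous on $(0,\infty)$. Let $\rho_-$ be its left limit at $h$. We may assume $\rho_->0$. Fix $\theta\in(0,1/2)$. For $h'<h$, choose $s$ and a conditional law $\mu=\mu(\cdot\mid U)$ with conditional entropy at least $h'$ and squared correlation at least $(1-\theta)\rho_-$.

Let $\bar\mu$ be the average of $\mu$ under multiplication of $f$ by the elements of $\mathcal A$. Under $\bar\mu$, the variable $f^Ts$ has conditional mean zero and the same conditional second moment as under $\mu$. Put $\chi(U)=\sum_f(\mu-\bar\mu)^2/\bar\mu$, summed over the support of $\bar\mu$. Two applications of the Cauchy–Schwarz inequality give
$$
|\mathbb E[\bar Uf^Ts]|^2\le\mathbb E[|U|^2\chi(U)]\;\mathbb E|f^Ts|^2 .
$$
Thus $\mathbb E[|U|^2\chi(U)]\ge\rho_-/2$.

Since $\mu\le q\bar\mu$, we have $\chi\le q\|\mu-\bar\mu\|_1\le2q$. As $|U|^2$ is integrable, it follows that $\mathbb E\|\mu-\bar\mu\|_1\ge c_0$, where $c_0>0$ depends only on $q$, $\rho_-$ and the law of $U$. By the invariance of $\bar\mu$ and Pinsker's inequality,
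$$
\mathbb E[H(\bar\mu)-H(\mu)]=\mathbb E\,\mathcal D(\mu\|\bar\mu)\ge c_0^2/2 .
$$
The mixture $(1-\theta)\mu+\theta\bar\mu$ therefore has conditional entropy at least $h'+\theta c_0^2/2$, which exceeds $h$ when $h'$ is close to $h$. Its squared correlation is at least $(1-\theta)^3\rho_-$. Letting $\theta\downarrow0$ shows that the right limit of $\rho$ at $h$ equals $\rho_-$.

**A coupling.** Weak convergence together with convergence of second moments implies convergence in quadratic Wasserstein distance [22, Thm. 6.9]. We can therefore couple $U$ with a uniform index $\iota\in\{1,\dots,N\}$ so that
$$
\mathbb E|\sqrt N\,u_\iota-U|^2\to0.\tag{13}
$$
From now on $h=d/(2\alpha)$. For any fixed $h'$,
$$
e^{Nh'/d}=n^{h'/(2h)+o(1)}.\tag{14}
$$

**Achievability.** We may assume $\rho(h)>0$. Fix $0<\eta<\rho(h)/2$. By continuity there are $h'>h$, a vector $s^0$ and a conditional law of $f$ such that
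$$
H(f\mid U)>h',\qquad\mathbb E|U-f^Ts^0|^2<1-\rho(h)+\eta .
$$
Mix the conditional law slightly with the uniform law, and perturb $s^0$ so that it is separating. Both strict inequalities are preserved, and all conditional probabilities are now bounded below by a positive constant.

Form the Markov chain $\iota\to U\to f$. Let $F$ have independent rows, row $i$ having the law of $f$ given $\iota=i$. Then
$$
H(F)/N=H(f\mid\iota)\ge H(f\mid U)>h',
$$
and, by (13),
$$
\mathbb E\|u-Fs^0/\sqrt N\|^2=\mathbb E|\sqrt N\,u_\iota-f^Ts^0|^2\to\mathbb E|U-f^Ts^0|^2 .
$$
Both $-\frac1N\log\Pr(F)$ and $\|u-Fs^0/\sqrt N\|^2$ are sums of independent terms with total variance $O(1/N)$. For the second sum this uses $\sum_i|u_i|^2=1$.

Let $\mathcal S$ be a sufficiently small ball around $s^0/s^0_1$. Recall that $\|F\|\le\sqrt{NR}$ and that $1-|u^\dagger x|^2$ is the squared distance from $u$ to the line of $x$. It follows that
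$$
\mathcal E=\left\{(F,s):\ \Pr(F)\le e^{-Nh'},\ |u^\dagger x|^2\ge\rho(h)-2\eta\right\}
$$
has probability tending to $1$.

With $J=e^{Nh'}$, (14) gives $J^{1/d}\ge\sqrt n$ for large $n$. Apply Lemma 2 with $\tau=A/\sqrt n$ and $\lceil\frac M2\log_2n\rceil$ bits. With probability at least $1-p$, some listed beam has $\|\Pi x\|^2\le2A/(N\sqrt n)$.

Take $v=g_bP(\rho(h)-2\eta)$. All listed beams satisfy (2). Since $N\to\infty$, the selected beam satisfies (3) for large $n$. Proposition 1 and $\eta\downarrow0$ give the lower bound. ∎

**Converse.** Fix $0<h'<h$ and $\eta>0$, and put $r=\sqrt{1-\rho(h')}$. Call $F$ *aligned* if the distance from $u$ to its column space is less than $r-2\eta$. We claim that, for large $N$, there are at most
$$
C_\eta(N+1)^{q^R}e^{Nh'}\tag{15}
$$
aligned matrices.

Group the matrices by the number of times each row value occurs. There are at most $(N+1)^{q^R}$ groups. Within a group, $F^\dagger F$ is constant, and so is the seminorm $s\mapsto\|Fs\|/\sqrt N$. The projection of $u$ onto the column space equals $Fs/\sqrt N$ for some $s$ of seminorm at most $1$. The unit ball of the seminorm has an $\eta$-net of size at most $C_\eta$. The aligned matrices in a group thus fall into at most $C_\eta$ classes, each with a single $s$ such that $\|u-Fs/\sqrt N\|<r-\eta$ throughout the class.

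Let $F$ be uniform on a nonempty class and independent of $(\iota,U)$, and let $f^T$ be its row $\iota$. By (13) and the triangle inequality, $\mathbb E|U-f^Ts|^2<r^2$ for large $N$, uniformly over classes. The definition of $\rho$ forces $H(f\mid U)<h'$. Since $U\to\iota\to f$ is a Markov chain,
$$
\log|\text{class}|=H(F)\le N\,H(f\mid\iota)\le N\,H(f\mid U)<Nh' .
$$
This proves (15).

Choose $\beta$ with $h'/(2h)<\beta<1/2$. Apply Lemma 1 with $\tau=n^{-\beta}$ to each aligned matrix. By (14), (15) and (5), with probability tending to $1$,
$$
\|\Pi x\|^2\ge\frac{n^{-\beta}}{2N}\|x\|^2
$$
for every $x$ in the column space of every aligned matrix. For large $n$, every scheme contains a code that is covert at such a $\Pi$.

At this $\Pi$, consider an input with $E_w\le C\sqrt n$. The symbols that lie in aligned column spaces have total energy at most $CNn^{1/2+\beta}=o(n)$. Every other symbol satisfies $|u^\dagger x_t|^2\le(\rho(h')+4\eta)\|x_t\|^2$. Hence, for large $n$,
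$$
E_b\le n\,g_bP\,(\rho(h')+5\eta).
$$
Proposition 2(b) now gives
$$
\limsup_n\frac{K_n}n\le\log\big(1+g_bP(\rho(h')+5\eta)\big).
$$
Let $\eta\downarrow0$ and $h'\uparrow h$, and use the continuity of $\rho$. Finally, $\rho(h)>0$ exactly when $h<R\log q$, that is, when $\alpha>\alpha^*$. ∎
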